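\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\tnu}{\widetilde{\nu}}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Langevin-Simulated Annealing with multiplicative noise:\\ polynomial complexity for minimizers in sets of small entropy}
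\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a position-dependent noise can make Langevin annealing superpolynomially faster than every constant noise. The potential is $V=U+\lambda|x|^2/2$ on $\R^d$, where $U$ is any $[0,1]$-valued loss with bounded Hessian. The algorithm is $dY_t=-\sigma\sigma^\top\nabla V(Y_t)dt+a(t)\sigma(Y_t)dW_t$ with $a(t)=A\log^{-1/2}(t+e)$ and $A>2$, or its Euler scheme with polynomially decreasing steps and stochastic gradients. Given a compact set $K$ containing a minimizer, we construct a diagonal, bounded, uniformly elliptic and time-independent $\sigma$ for which, with high probability, the scheme is $\varepsilon$-optimal after $(ND)^{O(1/\varepsilon)}$ steps and has visited an $\varepsilon$-optimal point after $(ND)^{O(1)}$ steps. Here $N$ is a covering number of $K$, and $D$ bounds the dimension, $1/\varepsilon$ and the other parameters of the problem. For $K$ in the unit sphere, every method based on local queries needs about a covering number of steps in the worst case. For $s$-sparse minimizers, one explicit noise gives $D^{O(s/\varepsilon)}$ steps. By contrast, already for $s=1$, every constant $\sigma$ needs $\exp(c\sqrt d)$ steps in the worst case, for any deterministic starting point, schedule and non-overshooting steps. The gain comes from leaving out the correction term which preserves the Gibbs measure, and it disappears when this term is added to the algorithm.
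\end{abstract}

\noindent\textbf{\textit{MSC Classification--}} 60H10, 65C30, 90C26, 68Q25

\section{Introduction}

Let $V:\R^d\to\R^+$ be a potential with minimum $V^\star$. Langevin annealing minimizes $V$ by running
$$ dY_t=-\nabla V(Y_t)dt+a(t)dW_t,\qquad a(t)=A\log^{-1/2}(t+e). $$
For large $A$, the law of $Y_t$ follows the Gibbs measure $\nu_{a(t)}\propto e^{-2V/a(t)^2}$ and concentrates on the global minimizers \cite{chs,hks,gm}. In high dimension this guarantee is very weak. Around a nondegenerate minimum each coordinate carries an energy $a^2/4$, so that $V(Y_t)-V^\star$ is of order $d/\log t$ and a fixed accuracy takes a time exponential in $d$. The same dependence appears in non-asymptotic bounds at constant temperature \cite{rrt}.

Practitioners precondition the dynamics by a matrix which varies along the trajectory \cite{li}. Bras and Pag\`es \cite{bp1,bp2} proved the convergence of annealing with a position-dependent matrix $\sigma(x)$, adding to the drift a correction term whose purpose is to keep $\nu_a$ invariant. Their motivation, supported by experiments, is that such a multiplicative noise should be faster than a constant one. Their theorems give the classical schedule and do not exhibit an acceleration. This leaves a basic question: what can a position-dependent noise achieve that no constant noise can?

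\medskip

We answer this question for bounded smooth losses with quadratic regularization, the setting of the neural network example of \cite[Section 3.1]{bp1}. Without further information no algorithm avoids an exponential cost, since a narrow well can be hidden in exponentially many places \cite{ny,ma}. So suppose that a minimizer lies in a set $K$, for example a set of sparse vectors. We consider the equation \emph{without} correction term,
\begin{equation}\label{eq:intro}
dY_t=-(\sigma\sigma^\top\nabla V)(Y_t)dt+a(t)\sigma(Y_t)dW_t ,
\end{equation}
and we count the steps of its Euler-Maruyama scheme. The two kinds of noise turn out to be governed by different measures of the size of $K$.

With a suitable multiplicative noise, the number of steps at fixed accuracy is polynomial in the dimension, in the regularity constants and in a \emph{covering number} of $K$ (Corollary \ref{cor:entropy}). For subsets of the sphere, a covering number is also a lower bound for all local algorithms. With a constant noise, deterministic parameters and steps that do not overshoot, the number of steps is at least exponential in the square root of the \emph{linear dimension} of $K$, that is, of the least dimension of a subspace approximating $K$ (Theorem \ref{thm:lower}). When $K$ is the canonical basis, this compares $d^{O(1)}$ with $\exp(c\sqrt d)$. Since $\sigma\le I_d$ and since steps are counted, the gain is not a change of time scale.

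The mechanism is simplest for sparse minimizers. We take $\sigma$ diagonal with
\begin{equation}\label{eq:simple}
\sigma_i(x)^2=\frac{\delta^2+x_i^2}{1+x_i^2},
\end{equation}
where $\delta$ is polynomially small. A coordinate moves slowly near $0$ and, as nothing compensates for this, it spends most of its time there. At fixed temperature the invariant density is $e^{-2V/a^2}\prod_i\sigma_i^{-2}$, and each factor $\sigma_i^{-2}$ is the sum of the constant $1$ and of a heavy Cauchy spike at the origin. Only a few coordinates are excited at a time, so the temperature can be high enough for crossing barriers while the energy is low. The factor $d$ in $d/\log t$ is then replaced by a factor of order $s\log(1/\delta)$, where $s$ is the sparsity. The correction term removes the spikes, and the gain with them (Theorem \ref{thm:correction}). For a general $K$ we superpose translates of this construction along segments joining the origin to a net of $K$.

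\medskip

Let us discuss related work. That a one-dimensional diffusion without correction term is reweighted by $\sigma^{-2}$ is the classical formula for the speed measure; Rensmeyer and Niggemann \cite{rn} use it to show that adaptive samplers are biased. Sparsity oracle inequalities for Gibbs measures with heavy-tailed priors are due to Dalalyan and Tsybakov \cite{dt}, who compute them by Langevin Monte Carlo, and Lemma \ref{lem:conc} is an inequality of this kind. HaoChen et al.\ \cite{haochen} show that a parameter-dependent noise recovers a sparse solution in a specific regression model where a spherical noise does not. Erdogdu, Mackey and Shamir \cite{ems} use multiplicative noise to optimize potentials of weak growth. Other works use state-dependent diffusions or modified landscapes to ease the crossing of barriers \cite{fqg,cw,lss}. Dimension-free bounds for linearly preconditioned or regularized dynamics are known under spectral conditions \cite{muzellec,bgsd}. We are not aware of an earlier guarantee for \eqref{eq:intro} that is polynomial in the dimension on a comparable non-convex class, nor of a superpolynomial separation from all constant preconditioners.

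The new ingredients are the noise attached to an arbitrary set $K$, a Poincar\'e inequality for it which does not depend on the size of the net, and the lower bound for constant noise. The other tools are classical: bounded perturbation \cite{hs}, decomposition of a mixture into overlapping pieces in the spirit of \cite{mr}, and the domino strategy of \cite{tt,pp,bp1}.

\medskip

Section \ref{sec:main} contains the setting and the statements, and Section \ref{sec:appl} some applications. Section \ref{sec:fixed} studies the equation at a fixed temperature. Section \ref{sec:decr} treats the decreasing temperature, for the diffusion and for its scheme together. The lower bounds are proved in Section \ref{sec:lower}.

\bigskip

\textsc{Notations}

We write $|x|$ for the Euclidean norm, $\|x\|_1$ for the $\ell^1$ norm, $\|x\|_0$ for the number of nonzero coordinates and $\B(x,r)$ for the closed Euclidean ball. The operator norm of a matrix is $\|\cdot\|$, the Lipschitz constant of $f$ is $[f]_\Lip$, the law of $X$ is $[X]$, and $\mathcal W_1$ is the $L^1$-Wasserstein distance. For a compact set $K$, the covering number $N(K,r)$ is the least number of balls of radius $r$ centred in $K$ which cover $K$, and
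$$ \dim(K,r):=\min\big\{\dim E:\ E\text{ linear subspace},\ \dist(u,E)\le r\text{ for all }u\in K\big\}. $$
The positive constants $C$ and $c$ may vary from one occurrence to the next. They depend \emph{only} on the parameters $A$ and $\alpha$ introduced below.

\section{Assumptions and main results}\label{sec:main}

\subsection{Assumptions}

We assume that
\begin{equation}\label{eq:HV}
V(x)=U(x)+\frac\lambda2|x|^2,\qquad \lambda>0,\qquad U\in\mathcal C^2(\R^d,[0,1]),\qquad \sup_x\|\nabla^2U(x)\|\le M. \tag{$\mathcal H_V$}
\end{equation}
Nothing is assumed about the number or the degeneracy of the critical points. We fix an integer
$$ D\ge\max(4,\,d,\,M,\,\lambda,\,1/\lambda). $$

The noise is built from $D$ and from a finite set of \emph{anchors} $\mathcal A\subset\B(0,D)$ containing $0$. Let
$$ \delta:=D^{-4},\qquad q(y):=\frac{1+y^2}{\delta^2+y^2},\qquad \mu_z(x):=\prod_{i=1}^dq(x_i-z_i). $$
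Let $\mathcal C$ be the family of the points $kz/D^6$, for $z\in\mathcal A$ and $k=0,\dots,D^6$, counted with multiplicity. We define a function $\mu$ and a diagonal matrix $\sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_d)$ with positive entries by
\begin{equation}\label{eq:sigma}
\mu(x):=\frac1{|\mathcal C|}\sum_{z\in\mathcal C}\mu_z(x),\qquad
\sigma_i(x)^2:=\frac1{|\mathcal C|\,\mu(x)}\sum_{z\in\mathcal C}\ \prod_{j\ne i}q(x_j-z_j).
\end{equation}
For $\mathcal A=\{0\}$ this is \eqref{eq:simple}. The complexity of a point $u\in\R^d$ is
\begin{equation}\label{eq:H}
H(u):=\log|\mathcal A|+7\Big(1+\min_{z\in\mathcal A}\|u-z\|_0\Big)\log D .
\end{equation}

To treat the equations with and without correction together, let $\eta\in\{0,1\}$ and
$$ b_a:=-\sigma\sigma^\top\nabla V+\eta\,\frac{a^2}2\,\Upsilon,\qquad \Upsilon_i:=\partial_i(\sigma_i^2),\qquad \tnu_a(dx)\propto\mu(x)^{1-\eta}e^{-2V(x)/a^2}dx , $$
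where $\tnu_a$ is a probability measure. For $\eta=1$ it is the Gibbs measure $\nu_a$. (The correction is written $a^2\Upsilon$ in the arXiv version of \cite{bp1}; by \eqref{eq:div} below, $a^2/2$ is the coefficient which makes $\nu_a$ invariant.) For $A>2$ and $x_0\in\B(0,D)$ we consider
\begin{equation}\label{eq:Y}
Y_0=x_0,\qquad dY_t=b_{a(t)}(Y_t)dt+a(t)\sigma(Y_t)dW_t,\qquad a(t)=\frac A{\sqrt{\log(t+e)}} .
\end{equation}

Let $\alpha\in[1/2,1)$, $\gamma_n:=n^{-\alpha}/D$ and $\Gamma_n:=\gamma_1+\dots+\gamma_n$, so that
\begin{equation}\label{eq:steps}
\Gamma_n\ge n^{1-\alpha}/D,\qquad \gamma_n\Gamma_n\le1/(1-\alpha).
\end{equation}
Let $(\zeta_n)$ be i.i.d.\ measurable random fields, independent of $W$, with $\E\zeta_1(x)=0$ and $\E|\zeta_1(x)|^2\le D$ for all $x$. The Euler-Maruyama scheme starts from $\bar Y_0=x_0$ and is given for $t\in[\Gamma_n,\Gamma_{n+1}]$ by
\begin{equation}\label{eq:Ybar}
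\bar Y_t=\bar Y_{\Gamma_n}+(t-\Gamma_n)\big(b_{a(\Gamma_n)}+\zeta_{n+1}\big)(\bar Y_{\Gamma_n})+a(\Gamma_n)\sigma(\bar Y_{\Gamma_n})(W_t-W_{\Gamma_n}).
\end{equation}
Throughout, $(Z,\T)$ stands for either $(Y,\R^+)$ or $(\bar Y,\{\Gamma_n:n\ge0\})$.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:HV} and let $\eta=0$. There exist $C,c>0$, depending only on $A$ and $\alpha$, such that the following holds for all $t\in\T$ with $t\ge D^C$.
\begin{enumerate}[label=(\alph*)]
\item $\mathcal W_1([Z_t],\tnu_{a(t)})\le D^Ct^{-c}$. In particular $V(Z_t)\to V^\star$ in probability.
\item For every $u\in\R^d$,
$$ \P\Big(V(Z_t)\ge V(u)+\frac{4A^2H(u)}{\log t}+\frac4D\Big)\le\frac1D . $$
\item For every $u\in\R^d$ such that $t\ge e^{CH(u)}$,
$$ \P\Big(\min_{s\in\T,\,s\le t}V(Z_s)\ge V(u)+\frac4D\Big)\le\frac1D . $$
\end{enumerate}
\end{theorem}

We call a point $x$ \emph{$\varepsilon$-optimal} if $V(x)<V^\star+\varepsilon$.

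\begin{corollary}\label{cor:entropy}
Assume \eqref{eq:HV}, let $\eta=0$, $\varepsilon\in(0,1)$ and $D\ge16/\varepsilon$. Each of the following statements about the scheme holds with probability at least $1-1/D$.
\begin{enumerate}[label=(\alph*)]
\item Let $K\subset\B(0,D)$ be a compact set containing a minimizer of $V$. Let $r=\sqrt{\varepsilon/(2M+2\lambda)}$, and let $\mathcal A$ consist of $0$ and of an $r$-net of $K$ with $N=N(K,r)$ points. If $n\ge(ND)^{C/\varepsilon}$, the $n$-th iterate is $\varepsilon$-optimal. If $n\ge(ND)^C$, one of the first $n$ iterates is $\varepsilon$-optimal.
\item Let $\sigma$ be given by \eqref{eq:simple}, and suppose that $V(u)\le V^\star+\varepsilon/4$ for some $u$ with $\|u\|_0\le s$, where $s\ge1$. The same conclusions hold for $n\ge D^{Cs/\varepsilon}$ and $n\ge D^{Cs}$ respectively.
\end{enumerate}
\end{corollary}

In (b) the algorithm knows neither the support of $u$ nor $s$. Adding the correction term, with everything else unchanged, brings back the error $d/\log t$ for \emph{every} potential in the class.

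\begin{theorem}\label{thm:correction}
Assume \eqref{eq:HV} and let $\eta=1$. If $t\in\T$, $t\ge D^C$ and $\log(t+e)\le A^2d/64$, then with probability at least $1-e^{-d/32}-1/D$,
$$ V(Z_t)-V^\star\ \ge\ \frac{A^2d}{32\log(t+e)}\ \ge\ 2 . $$
\end{theorem}

\subsection{Optimality and the case of a constant noise}

Fix a smooth function $\chi:\R^+\to[0,1]$ which equals $1$ only at $0$ and vanishes on $[1,\infty)$. For $\rho\in(0,1/5]$ and $|u|=1$ let
\begin{equation}\label{eq:needle}
V_u(x):=\rho^2\Big[\frac34+\Big(1-\chi\big(|x-u|^2/\rho^2\big)\Big)\Big(\frac14+\frac{|x|^2}2\Big)\Big].
\end{equation}
Since $1/4+|x|^2/2\le1$ on $\B(u,\rho)$, the potential $V_u$ satisfies \eqref{eq:HV} with $\lambda=\rho^2$ and with an absolute constant $M=M_0$. Its unique minimizer is $u$, and $V_u^\star=3\rho^2/4$. Outside $\B(u,\rho)$ it equals $V_\emptyset(x):=\rho^2(1+|x|^2/2)$. Hence all its $\rho^2/4$-optimal points lie in $\B(u,\rho)$.

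By a \emph{local algorithm} we mean a randomized rule which chooses points $X_1,X_2,\dots$ one after the other, using only the values and the derivatives of the potential at the previous points.

\begin{theorem}\label{thm:lower}
Let $K$ be a nonempty compact subset of the unit sphere and let $\rho\in(0,1/5]$.
\begin{enumerate}[label=(\alph*)]
\item For every local algorithm and every $n$, there exists $u\in K$ such that, on the potential $V_u$, one of $X_1,\dots,X_n$ is $\rho^2/4$-optimal with probability at most $n/N(K,2\rho)$.
\item Let $\sigma$ be any constant $d\times d$ matrix and $P=\sigma\sigma^\top$. Let $X_0\in\R^d$, $a_k\ge0$ and $\gamma_k>0$ be deterministic and arbitrary, subject to $\gamma_k\rho^2\|P\|\le1$. With i.i.d.\ standard Gaussian vectors $\xi_k$, let
$$ X_k=X_{k-1}-\gamma_kP\nabla V_u(X_{k-1})+a_k\sqrt{\gamma_k}\,\sigma\xi_k . $$
If $2\le n\le\exp\big(\frac\rho{23}\sqrt{\dim(K,3\rho)}\big)$, there exists $u\in K$ such that one of $X_1,\dots,X_n$ is $\rho^2/4$-optimal with probability at most $1/n$.
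\end{enumerate}
\end{theorem}

The condition on the steps says that the drift does not overshoot the minimum of the quadratic part. The schedule need not be monotone, and all the parameters may be tuned to $K$.

On the family $(V_u)_{u\in K}$, every local algorithm thus needs $N(K,2\rho)/2$ queries to succeed with probability $1/2$. By Corollary \ref{cor:entropy}(a), annealing with multiplicative noise needs at most $(N(K,c\rho)\,d/\rho)^C$ steps. It is optimal up to a polynomial and to a constant factor in the scale.

\begin{corollary}\label{cor:sep}
Let $d\ge2$ and $\rho=1/5$, and consider the potentials $V_{e_1},\dots,V_{e_d}$, where $(e_j)$ is the canonical basis. With the noise \eqref{eq:simple}, $\eta=0$ and $D=\max(d,\lceil M_0\rceil,3200)$, for each $j$ and each $n\ge d^C$, the $n$-th iterate is $1/100$-optimal with probability at least $1-1/d$. For every scheme with constant noise as in Theorem \ref{thm:lower}(b) and for $2\le n\le\exp(\sqrt d/144)$, there exists $j$ such that, with probability at least $1-1/n$, none of the first $n$ iterates is $1/100$-optimal.
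\end{corollary}

\section{Application to optimization problems}\label{sec:appl}

\subsection{Compressible minimizers and neural networks}

Exact sparsity is not needed. The next statement is an application of Maurey's sampling argument \cite{pisier}.

\begin{proposition}
Assume \eqref{eq:HV}. Suppose that $V$ has a minimizer $x^\star$ with $\|x^\star\|_1\le R$, and that $|\partial_{ij}V|\le L$ on $\{\|x\|_1\le R\}$ for all $i,j$, where $L,R>0$. Then Corollary \ref{cor:entropy}(b) applies with $s=\lceil8LR^2/\varepsilon\rceil$.
\end{proposition}
\begin{proof}
Let $\xi_1,\dots,\xi_s$ be i.i.d.\ with values in $\{0,\pm Re_1,\dots,\pm Re_d\}$ and with mean $x^\star$. The points $x^{(j)}=(\xi_1+\dots+\xi_j+(s-j)x^\star)/s$ form a martingale in the $\ell^1$ ball, whose increments have $\ell^1$ norm at most $2R/s$. By Taylor's formula, $\E V(x^{(j)})-\E V(x^{(j-1)})\le2LR^2/s^2$. Hence $\E V(x^{(s)})\le V^\star+\varepsilon/4$, and $\|x^{(s)}\|_0\le s$.
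\end{proof}

So for fixed $L$, $R$, $\lambda$ and $\varepsilon$, and for $M$ polynomial in $d$, the noise \eqref{eq:simple} finds an $\varepsilon$-optimal point in a number of steps polynomial in $d$.

Consider now the regression problem of \cite[Section 3.1]{bp1}, with a fully connected sigmoid network of fixed depth, $d$ weights which are smoothly clipped at a fixed level, inputs with coordinates in $[-1,1]$ and labels in $[0,1]$. The mean squared error takes its values in $[0,1]$, and by the chain rule its Hessian is bounded by a polynomial in $d$. For fixed $\lambda$ and $\varepsilon$, Theorem \ref{thm:main}(b) shows that after $d^{O(s/\varepsilon)}$ steps, with high probability, the regularized loss exceeds by less than $\varepsilon$ that of the best subnetwork with $s$ nonzero weights. Enlarging the ambient network has only a polynomial cost.

\subsection{Comments on the choice of $\sigma$}

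Evaluating \eqref{eq:simple} takes $O(d)$ operations. Evaluating \eqref{eq:sigma} takes $O(|\mathcal A|D^7)$ operations, so the bounds of Corollary \ref{cor:entropy} still hold when this cost is counted.

By Theorem \ref{thm:lower}(a), annealing cannot do much better than a search through a net in the worst case. It does however use structure that such a search ignores. Suppose that $U$ is a sum of losses satisfying \eqref{eq:HV} on the blocks of an unknown partition of the coordinates, each block having an $s$-sparse minimizer. With \eqref{eq:simple} and exact gradients, the blocks evolve independently. For $D\ge\max(d^2,16/\varepsilon)$, a union bound shows that after $D^{Cs/\varepsilon}$ steps they are all $\varepsilon$-optimal with probability at least $1-1/d$. With $\sqrt d$ blocks of equal size and $s=1$, there are $d^{\sqrt d/2}$ possible supports.

We have not optimized the exponents or the condition $A>2$. The results concern the noise \eqref{eq:sigma}, whose ellipticity constant is polynomially small, and they say nothing about RMSprop or Adam. Theorem \ref{thm:lower}(b) compares equations of the form \eqref{eq:intro}. It does not cover an additive noise with a modified drift, such as the drift of \cite{dt}, which contains the gradient of a log-prior.

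\section{Langevin equation at a fixed temperature}\label{sec:fixed}

In this section $a\in(0,A]$ is fixed, $\theta:=a^2/2$, and $(Q_s)$ is the semigroup of
\begin{equation}\label{eq:X}
dX_s=b_a(X_s)ds+a\sigma(X_s)dW_s .
\end{equation}
As $D\ge4$, constant factors can be absorbed in $D^C$. A nonnegative function $F$ with $\|\nabla^2F\|\le L$ satisfies $|\nabla F|^2\le2LF$, so that
\begin{equation}\label{eq:grad}
|\nabla U|^2\le2D,\qquad \|\nabla^2V\|\le2D,\qquad|\nabla V|^2\le4DV .
\end{equation}

\subsection{Regularity and invariant measure}

\begin{lemma}\label{lem:reg}
We have $\delta\le\sigma_i\le1$, $1\le\mu\le\delta^{-2d}$, $|\Upsilon|\le D^C$ and $|b_a(x)+\lambda x|\le D^C$. The functions $b_a$ and $a\sigma$ are $\ell$-Lipschitz, the latter for the Hilbert-Schmidt norm, where $\ell=D^C$ depends neither on $a$ nor on $\mathcal A$.
\end{lemma}
\begin{proof}
Let $p=1/q\in[\delta^2,1]$ and $w_z=\mu_z/\sum_{z'\in\mathcal C}\mu_{z'}$. Then $\sigma_i^2=\sum_{z\in\mathcal C}w_z\,p(x_i-z_i)$, which gives the bounds on $\sigma_i$. Those on $\mu$ are clear. The first two derivatives of $p$ and of $\log q$ are bounded by $D^C$, and
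$$ \nabla w_z=w_z\Big(\nabla\log\mu_z-\sum_{z'}w_{z'}\nabla\log\mu_{z'}\Big). $$
Therefore $|\nabla w_z|+\|\nabla^2w_z\|\le D^Cw_z$. Since $\sum_zw_z=1$, if functions $g_z$ are bounded by $D^C$ together with their first two derivatives, then so is $\sum_zw_zg_z$. We apply this to $g_z=p(x_i-z_i)$ and, using $|z|\le D$, to
$$ g_z=x_i\big(1-p(x_i-z_i)\big)=\frac{(1-\delta^2)x_i}{1+(x_i-z_i)^2}. $$
Thus $\sigma\sigma^\top$, $\Upsilon$ and $(I_d-\sigma\sigma^\top)x$ are bounded and Lipschitz with constants $D^C$. So is $\sigma$, as $\sigma_i\ge\delta$. We conclude with \eqref{eq:grad} and the identity $b_a(x)+\lambda x=\lambda(I_d-\sigma\sigma^\top)x-\sigma\sigma^\top\nabla U+\eta\theta\Upsilon$.
\end{proof}

The point of the definition \eqref{eq:sigma} is that \emph{$\mu\sigma_i^2$ does not depend on $x_i$}. Identifying $\tnu_a$ with its density, we therefore have, for both values of $\eta$,
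\begin{equation}\label{eq:div}
\langle b_a,\nabla f\rangle+\theta\sum_i\sigma_i^2\partial_{ii}f=\frac\theta{\tnu_a}\sum_i\partial_i\big(\tnu_a\sigma_i^2\partial_if\big).
\end{equation}
The diffusion \eqref{eq:X} is elliptic and does not explode. It is thus reversible for $\tnu_a$, with Dirichlet form $\theta\int|\sigma\nabla f|^2d\tnu_a$.

\begin{lemma}\label{lem:bel}
Let $h:=1/(4\ell^2)$. For $f$ bounded and Lipschitz and for $s\ge h$, we have $[Q_sf]_\Lip\le D^Ca^{-1}\|f\|_\infty$.
\end{lemma}
\begin{proof}
After mollification, which does not increase Lipschitz constants, we may assume that $b_a$ and $f$ are smooth. Let $J_s$ be the derivative of $X_s$ with respect to the starting point, in the direction of a unit vector $v$. By It\=o's formula, $\E|J_s|^2\le e^{(2\ell+\ell^2)s}\le e$ for $s\le h$. The Bismut-Elworthy-Li formula \cite{el} reads
$$ \langle\nabla Q_hf(x),v\rangle=\frac1h\,\E\Big[f(X_h)\int_0^h\big\langle(a\sigma(X_s))^{-1}J_s,dW_s\big\rangle\Big]. $$
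Hence $[Q_hf]_\Lip\le\sqrt e\,\|f\|_\infty/(a\delta\sqrt h)$. For $s\ge h$ we write $Q_s=Q_hQ_{s-h}$.
\end{proof}

\subsection{Exponential convergence}

The Poincar\'e constant of a probability measure $\nu$ is the best constant $C_P$ in $\Var_\nu(f)\le C_P\int|\nabla f|^2d\nu$. We use three standard facts \cite[Chapter 4]{bgl}. For a one-dimensional Gaussian measure, $C_P$ is the variance. For a product measure, it is the largest constant of the factors. Reweighting by a function with values in $[m_1,m_2]$ multiplies it by at most $m_2/m_1$.

\begin{proposition}\label{prop:gap}
For every bounded measurable $f$ and every $s\ge0$,
$$ \|Q_sf-\tnu_a(f)\|_{L^2(\tnu_a)}\le\|f\|_\infty\exp\big(-D^{-C}e^{-2/a^2}s\big). $$
\end{proposition}
\begin{proof}
The Dirichlet form is at least $\theta\delta^2\int|\nabla f|^2d\tnu_a$, and $e^{-U/\theta}\in[e^{-2/a^2},1]$. It is therefore enough to show that the probability measure proportional to $\mu^{1-\eta}e^{-\lambda|x|^2/(2\theta)}dx$ has a Poincar\'e constant at most $\theta D^C$. This is clear for $\eta=1$, so let $\eta=0$.

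\medskip

$\bullet$ \textbf{One centre.} The measure $\mu_z(x)e^{-\lambda|x|^2/(2\theta)}dx$ is a product of one-dimensional Gaussian measures, each reweighted by a function with values in $[1,\delta^{-2}]$. Once normalized, it has a Poincar\'e constant at most $c_0:=\theta/(\lambda\delta^2)$.

\medskip

$\bullet$ \textbf{One segment.} Let $m=D^6$, fix $z\in\mathcal A$ and let $f$ be bounded and Lipschitz. For $0\le k\le m$ let $\omega_k(dx)=\mu_{kz/m}(x)e^{-\lambda|x|^2/(2\theta)}dx$. Denote by $|\omega_k|$ its total mass, by $f_k$ the average of $f$ under it, and let $\mathcal E_k=\int|\nabla f|^2d\omega_k$.

We have $|(\log q)'|\le1/\delta$ and $\|z\|_1/m\le D^2/m=\delta$, so that $\omega_{k+1}\le e\,\omega_k$. By Jensen's inequality,
$$ |\omega_{k+1}|(f_{k+1}-f_k)^2\le\int(f-f_k)^2d\omega_{k+1}\le e\int(f-f_k)^2d\omega_k\le ec_0\mathcal E_k . $$
Moreover $|\omega_k|$ is non-increasing in $k$. Indeed $q-1$ is a mixture of indicator functions of symmetric intervals, and the mass that a centred Gaussian measure gives to an interval of fixed length decreases as its centre moves away from $0$. Hence, by the Cauchy-Schwarz inequality,
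$$ |\omega_k|(f_k-f_0)^2\le k\sum_{j<k}|\omega_{j+1}|(f_{j+1}-f_j)^2\le emc_0\sum_{j=0}^m\mathcal E_j . $$
It follows that
\begin{equation}\label{eq:segment}
\sum_{k=0}^m\int(f-f_0)^2d\omega_k=\sum_{k=0}^m\Big(\int(f-f_k)^2d\omega_k+|\omega_k|(f_k-f_0)^2\Big)\le c_0(1+em^2)\sum_{k=0}^m\mathcal E_k .
\end{equation}

$\bullet$ \textbf{All segments.} They all start at the origin, so $f_0$ does not depend on $z$. Summing \eqref{eq:segment} over $z\in\mathcal A$ gives a Poincar\'e constant at most $c_0(1+em^2)\le\theta D^C$, whatever the number of anchors.
\end{proof}

\subsection{Concentration of the invariant measure}

\begin{lemma}\label{lem:conc}
Let $\eta=0$ and $a\le1$. Let $u$ satisfy $V(u)\le1$, and write $H=H(u)$ and $v_0=V(u)+3/D$. Then
$$ \tnu_a(V\le v_0)\ge e^{-2H}\qquad\text{and}\qquad\tnu_a(V>v_0+6\theta H)\le e^{-H}. $$
\end{lemma}
\begin{proof}
Let $r=D^{-2}$ and $B=u+[-r,r]^d$. On $B$ we have $|x-u|\le D^{-3/2}$, hence $V\le V(u)+2/D+D^{-2}\le v_0$ by \eqref{eq:grad}.

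Let $z\in\mathcal A$ achieve the minimum in \eqref{eq:H} and let $s=\|u-z\|_0$. Recall that $\max(1,(\delta^2+y^2)^{-1})\le q(y)\le1+(\delta^2+y^2)^{-1}$. The integral of $q(\cdot-z_i)$ over $[u_i-r,u_i+r]$ is always at least $2r\ge(\pi/\delta)D^{-7}$. If $u_i=z_i$, it is at least $\pi/\delta-2/r\ge(\pi/\delta)(1-D^{-2})$. Since $z\in\mathcal C$ and $d\le D$,
$$ \int_B\mu\ge\frac{(\pi/\delta)^dD^{-7s}(1-1/D)}{|\mathcal A|(D^6+1)} . $$
On the other hand,
$$ I:=\int_{\R^d}\mu(x)e^{-\lambda|x|^2/2}dx\le\Big(\frac\pi\delta+\sqrt{2\pi D}\Big)^d\le\Big(\frac\pi\delta\Big)^d(1+D^{-3})^d\le e^{1/16}\Big(\frac\pi\delta\Big)^d . $$
As $D\ge4$, this gives $\int_B\mu\ge e^{-H}I$, and so $\int_{\{V\le v_0\}}\mu e^{-V/\theta}\ge e^{-H-v_0/\theta}I$.

For $v\ge v_0$, on $\{V>v\}$ we have $e^{-V/\theta}\le e^{-v/\theta}e^{v-V}\le e^{v-v/\theta}e^{-\lambda|x|^2/2}$, because $\theta\le1$. Therefore
$$ \tnu_a(V>v)\le\exp\big(H+v-(v-v_0)/\theta\big)\ \tnu_a(V\le v_0). $$
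Note that $v_0\le2$ and $H\ge7\log4>9$. The choice $v=v_0$ gives $\tnu_a(V\le v_0)\ge(1+e^{H+2})^{-1}\ge e^{-2H}$. For $v=v_0+6\theta H$, since $\theta\le1/2$, the exponent is at most $2-2H\le-H$.
\end{proof}

\section{Decreasing temperature: the diffusion and its Euler-Maruyama scheme}\label{sec:decr}

Let $\mathcal F_t$ be the $\sigma$-field generated by $(W_s)_{s\le t}$ and by the fields $\zeta_{n+1}$ such that $\Gamma_n<t$. For the scheme and for $s\in[\Gamma_n,\Gamma_{n+1})$, we put $\underline s=\Gamma_n$ and $\bar\zeta_s=\zeta_{n+1}(\bar Y_{\Gamma_n})$. For the diffusion we put $\underline s=s$ and $\bar\zeta_s=0$. In both cases
$$ dZ_s=\big(b_{a(\underline s)}(Z_{\underline s})+\bar\zeta_s\big)ds+a(\underline s)\sigma(Z_{\underline s})dW_s . $$

\subsection{Boundedness of the moments}

\begin{lemma}\label{lem:mom}
We have $\sup_{t\in\T}\E|Z_t|^2\le D^C$, and $\int|x|^2d\tnu_a\le D^C$ for all $a\le A$.
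\end{lemma}
\begin{proof}
Write $b_a(x)=-\lambda x+r_a(x)$, with $|r_a|\le D^C$. Then $2\langle x,b_a(x)\rangle+a^2\sum_i\sigma_i^2\le-\lambda|x|^2+D^C$. By It\=o's formula, this proves the claim for $Y$ and shows that $Q_s|\cdot|^2(x)\le e^{-\lambda s}|x|^2+D^C$. By invariance and Jensen's inequality, for every $k$,
$$ \int(|x|^2\wedge k)\,d\tnu_a\le\int\big((e^{-\lambda s}|x|^2+D^C)\wedge k\big)\,d\tnu_a , $$
and we let $s\to\infty$, then $k\to\infty$.

For the scheme we have $\gamma_n\lambda\le1$, so by convexity $|(1-\gamma_n\lambda)x+\gamma_nr_a(x)|^2\le(1-\gamma_n\lambda)|x|^2+\gamma_n|r_a(x)|^2/\lambda$. The two noises are conditionally centred, whence $\E|\bar Y_{\Gamma_n}|^2\le(1-\gamma_n\lambda)\E|\bar Y_{\Gamma_{n-1}}|^2+\gamma_nD^C$. The claim follows by induction.
\end{proof}

\subsection{Comparison with the invariant measure}

\begin{proposition}\label{prop:key}
Let $\eta\in\{0,1\}$. For $t\in\T$ with $t\ge D^C$, for $0\le t'\le t-\sqrt t$, and for $f$ bounded and Lipschitz,
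$$ \E\big|\E[f(Z_t)\,|\,\mathcal F_{t'}]-\tnu_{a(t)}(f)\big|\le D^Ct^{-c}\big(\|f\|_\infty+[f]_\Lip\big). $$
Moreover $\mathcal W_1([Z_t],\tnu_{a(t)})\le D^Ct^{-c}$.
\end{proposition}
\begin{proof}
We may assume that $\|f\|_\infty+[f]_\Lip\le1$. Let $a=a(t)$, let $(Q_s)$ be the corresponding semigroup, and set
$$ \kappa:=\frac14-\frac1{A^2}>0,\qquad T:=t^{1/2-\kappa}. $$
By \eqref{eq:steps}, the steps of the scheme in $[t/2,t]$ are at most $C/t$. For $t\ge D^C$ this is smaller than the number $h$ of Lemma \ref{lem:bel}. We can then choose $t_0<t_1<\dots<t_J=t$ in $\T$ such that
$$ T\le t-t_0\le T+1\le\sqrt t\qquad\text{and}\qquad h\le t_{j+1}-t_j\le4h . $$
In particular $J\le D^CT$. Since $t'\le t_0$, it is enough to prove the bound with $\mathcal F_{t_0}$ in place of $\mathcal F_{t'}$.

\medskip

$\bullet$ \textbf{Strong error on one interval.} Let $X^j$ solve \eqref{eq:X} on $[t_j,t_{j+1}]$, with $X^j_{t_j}=Z_{t_j}$ and with the same Brownian motion. Then $\Delta_s=Z_s-X^j_s$ satisfies
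$$ \Delta_s=\int_{t_j}^s\big(b_a(Z_r)-b_a(X^j_r)\big)dr+\int_{t_j}^sa\big(\sigma(Z_r)-\sigma(X^j_r)\big)dW_r+R_s, $$
where
$$ R_s=\int_{t_j}^s\big(b_{a(\underline r)}(Z_{\underline r})-b_a(Z_r)\big)dr+\int_{t_j}^s\bar\zeta_r\,dr+\int_{t_j}^s\big(a(\underline r)\sigma(Z_{\underline r})-a\sigma(Z_r)\big)dW_r . $$
On $[t/2,t]$ the derivative of the schedule is bounded by $A/t$, so $|a(\underline r)-a|\le A/\sqrt t$. By Lemmas \ref{lem:reg} and \ref{lem:mom}, $\E|Z_r-Z_{\underline r}|^2\le D^C/t$. The integral of $\bar\zeta$ is a sum of martingale increments, so its second moment is at most $CD/t$. Hence $\E|R_s|^2\le D^C/t$ and, as $4h\le1$,
$$ \E|\Delta_s|^2\le\frac{D^C}t+6\ell^2\int_{t_j}^s\E|\Delta_r|^2dr . $$
Since $4h\ell^2=1$, Gronwall's lemma yields $\E|Z_{t_{j+1}}-X^j_{t_{j+1}}|\le D^Ct^{-1/2}$.

\medskip

$\bullet$ \textbf{Domino decomposition.} Let $g_j=Q_{t-t_j}f$. Either $j=J$ or $t-t_j\ge h$, so Lemma \ref{lem:bel} gives $[g_j]_\Lip\le D^C\sqrt{\log t}$. By the Markov property, $g_j(Z_{t_j})=\E[g_{j+1}(X^j_{t_{j+1}})\,|\,\mathcal F_{t_j}]$. Thus
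$$ \E[f(Z_t)\,|\,\mathcal F_{t_0}]-g_0(Z_{t_0})=\sum_{j=0}^{J-1}\E\big[g_{j+1}(Z_{t_{j+1}})-g_{j+1}(X^j_{t_{j+1}})\,\big|\,\mathcal F_{t_0}\big]. $$
The $L^1$ norm of this sum is at most $D^CT\,t^{-1/2}\sqrt{\log t}=D^Ct^{-\kappa}\sqrt{\log t}$.

\medskip

$\bullet$ \textbf{Ergodic term.} Let $g=g_0-\tnu_a(f)$. We have $e^{-2/a^2}T=(t+e)^{-2/A^2}T\ge t^\kappa/2$, so Proposition \ref{prop:gap} gives
$$ \|g\|_{L^2(\tnu_a)}\le\exp(-D^{-C}t^\kappa). $$
To turn this into a pointwise bound, we estimate the mass of $\B(x,1/t)$. This ball has volume at least $(t\sqrt d)^{-d}$, and $V\le1+D(1+|x|^2)$ on it. Moreover $2/a^2\le\log t$, $\mu\ge1$, and the normalizing constant of $\tnu_a$ is at most $\delta^{-2d}(\pi A^2D)^{d/2}$. Therefore
$$ \tnu_a\big(\B(x,1/t)\big)\ge\exp\big(-D^C(1+|x|^2)\log t\big). $$
If $|x|^2\le t^{\kappa/2}$, and if $t$ exceeds a large enough power of $D$, these two bounds show that $\B(x,1/t)$ contains a point where $|g|\le1/t$. By the Lipschitz bound on $g_0$, it follows that $|g(x)|\le D^Ct^{-1}\sqrt{\log t}$. Elsewhere $|g|\le2$. By Markov's inequality and Lemma \ref{lem:mom}, $\E|g(Z_{t_0})|\le D^Ct^{-\kappa/2}$. This proves the first claim with $c=\kappa/2$.

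\medskip

$\bullet$ \textbf{Wasserstein distance.} Let $f$ be $1$-Lipschitz with $f(0)=0$. Its truncation at the levels $\pm R$ differs from it by at most $|x|^2/R$. For $R\ge1$, the first claim and Lemma \ref{lem:mom} give $|\E f(Z_t)-\tnu_a(f)|\le D^C(Rt^{-\kappa/2}+1/R)$. We take $R=t^{\kappa/4}$ and use the Kantorovich-Rubinstein duality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and of Corollary \ref{cor:entropy}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) The bound is in Proposition \ref{prop:key}. Since $\mu$ is bounded above and below, $\tnu_a$ concentrates on every neighbourhood of the compact set of minimizers as $a\to0$. Hence $V(Z_t)\to V^\star$ in probability.

For (b) and (c) we may assume that $V(u)\le1$. Otherwise we replace $u$ by $0$, for which both $V$ and $H$ are no larger. Let $H=H(u)$ and $v_0=V(u)+3/D$. For $t\ge D^C$ we have $a(t/2)\le1$, so Lemma \ref{lem:conc} applies on $[t/2,t]$. We use the test functions
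$$ f_{v,w}:=\min\big(1,(V-v)_+/w\big),\qquad\text{where } w\ge1/D\ \text{ and }\ 0\le v\le2+6w . $$
Then $v+w\le9Dw$, and \eqref{eq:grad} gives $[f_{v,w}]_\Lip\le2\sqrt{D(v+w)}/w\le6D^{3/2}$.

\medskip

(b) Let $\theta=a(t)^2/2$, $v=v_0+6\theta H$ and $w=\theta H+1/D$. By (a) and Lemma \ref{lem:conc},
$$ \P\big(V(Z_t)\ge v+w\big)\le\E f_{v,w}(Z_t)\le e^{-H}+D^Ct^{-c}. $$
This is at most $1/D$ when $t$ exceeds a large enough power of $D$. Finally $v+w=V(u)+7\theta H+4/D$, and $7\theta\le4A^2/\log t$.

\medskip

(c) Let $f=f_{v_0,1/D}$. Choose $k=\lfloor\sqrt t/4\rfloor$ times $s_1<\dots<s_k$ in $\T\cap[t/2,t]$ with gaps at least $\sqrt t$. By Lemma \ref{lem:conc}, $\tnu_{a(s_j)}(f)\le1-e^{-2H}$. Let $\Pi_j=\E\prod_{i\le j}f(Z_{s_i})$, with $\Pi_0=1$ and $s_0=0$. Conditioning on $\mathcal F_{s_{j-1}}$ and applying Proposition \ref{prop:key}, we get $\Pi_j\le(1-e^{-2H})\Pi_{j-1}+D^Ct^{-c}$. On the event in (c) all the factors are equal to $1$, so its probability is at most
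$$ \Pi_k\le\exp\big(-ke^{-2H}\big)+e^{2H}D^Ct^{-c}. $$
Since $D\le e^H$, this is at most $1/D$ when $t$ exceeds a large enough power of $e^H$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:entropy}]
In case (a), some anchor $u$ is within distance $r$ of a minimizer. Then $V(u)\le V^\star+(M+\lambda)r^2/2=V^\star+\varepsilon/4$ and $H(u)\le\log(N+1)+7\log D$. In case (b), $H(u)\le14s\log D$. In both cases $4/D\le\varepsilon/4$. Theorem \ref{thm:main}(b) gives the claim about the last iterate as soon as $\log\Gamma_n\ge CH(u)/\varepsilon$, and Theorem \ref{thm:main}(c) gives the other claim as soon as $\log\Gamma_n\ge CH(u)$. We conclude by \eqref{eq:steps}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:correction}}

We use, here and in the next section, the Chernoff bound for a chi-square variable:
\begin{equation}\label{eq:chi}
\P(\chi^2_m\le ym)\le\big(ye^{1-y}\big)^{m/2},\qquad0<y<1 .
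\end{equation}

\begin{proof}
Let $\theta=a(t)^2/2$, so that $\theta d\ge32$, and let $R=\sqrt{\theta d/\lambda}$. The Gibbs measure has a density at most $e^{1/\theta}$ with respect to $\mathcal N(0,(\theta/\lambda)I_d)$. By \eqref{eq:chi} with $y=1/2$,
$$ \nu_{a(t)}\big(|x|\le R/\sqrt2\big)\le e^{1/\theta-d/16}\le e^{-d/32}. $$
We have $R/\sqrt2-R/2\ge D^{-1/2}$, so Proposition \ref{prop:key} yields $\P(|Z_t|\le R/2)\le e^{-d/32}+1/D$ for $t\ge D^C$. If $|x|>R/2$ then, as $V^\star\le V(0)\le1$, we have $V(x)-V^\star\ge\theta d/8-1\ge\theta d/16\ge2$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Proof of Theorem \ref{thm:lower}.(a)}

This is the usual packing argument \cite{ny}.

\begin{proof}
Let $S$ be a maximal subset of $K$ whose mutual distances exceed $2\rho$. Then $|S|\ge N(K,2\rho)$, and the balls $\B(u,\rho)$, $u\in S$, are disjoint. When the algorithm is run on $V_\emptyset$, its first $n$ points meet at most $n$ of these balls. So one of them, say $\B(u,\rho)$, is met with probability at most $n/|S|$. With the same random choices, the runs on $V_u$ and on $V_\emptyset$ coincide until this ball is met.
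\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}.(b)}

Until it finds the well, the scheme is a Gaussian process. By varying the schedule one can excite different eigendirections of $P$ at different times. We show that only a few of them can be excited without also exciting so many others that the process is far from the unit sphere.

\begin{proof}
Let $\lambda=\rho^2$ and let $(G_k)$ be the same scheme run on $V_\emptyset$:
$$ G_0=X_0,\qquad G_k=(I_d-\gamma_k\lambda P)G_{k-1}+a_k\sqrt{\gamma_k}\,\sigma\xi_k . $$
It coincides with $(X_k)$ up to the first visit to $\B(u,\rho)$. It is therefore enough to find $u\in K$ such that $\P(G_k\in\B(u,\rho))\le n^{-2}$ for $0\le k\le n$. For $k=0$ this means that $X_0\notin\B(u,\rho)$.

Let $p_1\ge\dots\ge p_d\ge0$ be the eigenvalues of $P$, and fix an orthonormal eigenbasis. In this basis the covariance of $G_k$ is diagonal, with entries
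$$ v_k(i)=p_i\psi_k(p_i),\qquad\text{where}\quad\psi_k(p)=\sum_{j\le k}a_j^2\gamma_j\prod_{j<l\le k}(1-\gamma_l\lambda p)^2 . $$
Since $\gamma_l\lambda p_1\le1$, the function $\psi_k$ is non-increasing on $[0,p_1]$. For the same reason, $\psi_k(p)\ge\psi_k(0)/2$ when $k\le n$ and $p\le p_1/(4n)$.

\medskip

$\bullet$ \textbf{A subspace controlling the covariance.} Let $m=\lceil64\rho^{-2}\log n\rceil$ and $J=\lceil\log_2(4n)\rceil$. We split the indices into the groups
$$ I_j=\{i:\ 2^{-j}p_1<p_i\le2^{1-j}p_1\},\quad1\le j\le J,\qquad I_\infty=\{i:\ p_i\le2^{-J}p_1\}. $$
In each $I_j$ we select $m$ indices with the smallest eigenvalues, and in $I_\infty$ we select $m$ indices with the largest eigenvalues. A group with fewer than $m$ elements is selected entirely. Let $E$ be the span of the selected eigenvectors, so that $\dim E\le m(J+1)$.

If $i$ is not selected, then each of the $m$ selected indices $i'$ of its group satisfies
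\begin{equation}\label{eq:compare}
v_k(i')\ge v_k(i)/2\qquad\text{for all }k\le n .
\end{equation}
Indeed, in $I_j$ we have $p_{i'}\ge p_i/2$ and $\psi_k(p_{i'})\ge\psi_k(p_i)$, while in $I_\infty$ we have $p_{i'}\ge p_i$ and $\psi_k(p_{i'})\ge\psi_k(p_i)/2$.

\medskip

$\bullet$ \textbf{A subspace controlling the mean.} Let $y_k$ be the orthogonal projection of $\E G_k$ on $E^\perp$. Each of its coordinates in the eigenbasis keeps its sign and is non-increasing in absolute value. Hence $|y_j-y_k|^2\le|y_j|^2-|y_k|^2$ for $j\le k$. Among the $y_k$ of norm at most $2$, pick the first one, then the first later one at distance more than $\rho$ from the last pick, and so on. Each new pick lowers the squared norm by more than $\rho^2$, so there are at most $5\rho^{-2}$ picks. Let $E'$ be spanned by them and by $E$. Then $\dist(y_k,E')\le\rho$ whenever $|y_k|\le2$.

For $n\ge2$ we have $m\le65\rho^{-2}\log n$, $J+1\le7.3\log n$ and $5\le11\log^2n$. Thus
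$$ \dim E'\le486\,\rho^{-2}\log^2n<(23\rho^{-1}\log n)^2\le\dim(K,3\rho), $$
and there exists $u\in K$ such that $\dist(u,E')>3\rho$.

\medskip

$\bullet$ \textbf{The hitting probability.} Fix $k\le n$. Suppose first that $v_k(i)\ge16/m$ for some index $i$ which is not selected. By \eqref{eq:compare}, $G_k$ has $m$ independent coordinates of variance at least $8/m$. By Anderson's inequality \cite{anderson}, a centred Gaussian vector is at least as likely to lie in a centred ball as any of its translates. Since $|x|^2\le2$ on $\B(u,\rho)$, the bound \eqref{eq:chi} gives
$$ \P\big(G_k\in\B(u,\rho)\big)\le\P(\chi_m^2\le m/4)\le e^{-0.3m}\le n^{-2}. $$

Otherwise, $\langle G_k,w\rangle$ has variance at most $16/m$ for every unit vector $w\in E^\perp$. We choose such a $w$ so that $G_k\in\B(u,\rho)$ implies $\langle G_k-\E G_k,w\rangle\ge\rho$. If $|y_k|>2$, we take $w=-y_k/|y_k|$, and this inner product is then at least $2-(1+\rho)\ge\rho$. If $|y_k|\le2$, we take for $w$ the direction of the projection of $u$ on $(E')^\perp$, and it is at least $3\rho-\rho-\rho=\rho$. By the Gaussian tail bound,
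$$ \P\big(G_k\in\B(u,\rho)\big)\le e^{-\rho^2m/32}\le n^{-2}. $$
\end{proof}

\begin{remark}
For $\sigma=I_d$ and $X_0=0$ all the variances are equal. The last step of the proof, with $m=d$ and $w=u$, then bounds the probability of success by $ne^{-\rho^2d/32}$ for every unit vector $u$. So the classical algorithm started at the origin needs a number of steps exponential in $d$.
\end{remark}

\subsection{Proof of Corollary \ref{cor:sep}}

\begin{proof}
Here $\rho^2/4=1/100$. The first claim is Corollary \ref{cor:entropy}(b) with $s=1$ and $\varepsilon=1/100$, since $D\le d^C$. For the second, every subspace $E$ satisfies $\sum_j\dist(e_j,E)^2=d-\dim E$. Hence $\dim(\{e_1,\dots,e_d\},3/5)\ge16d/25$, and Theorem \ref{thm:lower}(b) applies whenever $\log n\le\sqrt d/144$.
\end{proof}

\end{document}
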